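\documentclass[10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[algo2e,ruled,vlined]{algorithm2e}
\usepackage[most]{tcolorbox}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtcolorbox[auto counter, number within=section]{framework}[2][]{%
  colback=gray!2!white, colframe=black!45, fonttitle=\bfseries,
  title=Framework~\thetcbcounter: #2, label=#1, boxrule=0.4pt, arc=2pt}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Bin}{\mathsf{Bin}}
\newcommand{\Ber}{\mathsf{Ber}}
\newcommand{\Lap}{\mathsf{Lap}}
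\newcommand{\Poi}{\mathsf{Poi}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fail}{\texttt{<fail>}}

\title{Audited PATE: Private Generation at the Price of Disagreement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Private Aggregation of Teacher Ensembles (PATE) can generate text from sensitive data, but its privacy cost accumulates from token to token. Hot PATE removes the penalty for diversity within one token by coordinating the teachers' votes. It leaves open how many teachers a long interaction really needs, and what changes when the teachers can only be sampled.

We answer both questions up to logarithmic factors. Let $D\ge1$ bound the squared Hellinger distance between any two teachers, summed over the $T$ steps of the interaction. Then $\tilde\Theta(\sqrt D/\eps)$ teachers are necessary and sufficient, and the length $T$ and vocabulary size $k$ enter only through logarithms. Our sampler answers adaptive prompts online and is differentially private for arbitrary teachers. It never sees a probability, and it draws $\tilde O(k/\eps^2)$ samples per token on average. If the teachers' probabilities also agree within a factor of two, its entire transcript is statistically indistinguishable from that of the non-private ensemble. Voting cannot achieve this: aggregating one coordinated histogram per token requires $\Omega((DT)^{1/4}/\eps)$ teachers under any privacy accounting. Finally, if each teacher can be sampled at most $s\ge\tilde O(k)$ times in each step, the optimal number of teachers becomes $\tilde\Theta\bigl((\sqrt D+(kT)^{1/4}/\sqrt s)/\eps\bigr)$.
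\end{abstract}

\section{Introduction}

A language model that has been prompted or tuned with sensitive records may be asked for a very large number of tokens. Differential privacy (DP)~\cite{DMNS} must hold for all of them together. The PATE paradigm~\cite{PATE17,PATE18,BTT} obtains it without looking inside the model. The records are split among $n$ \emph{teachers}, and each answer is an aggregate that depends little on any one teacher.

In classical PATE the teachers vote independently, so their votes scatter when many answers are plausible. Cohen, Cohen-Wang, Lyu, Nelson, Sarl\'os and Stemmer~\cite{Hot} call this Cold PATE. Their \emph{Hot PATE} draws the votes with shared randomness, so that teachers with similar distributions tend to cast the same vote. For one token, $O(\eps^{-1}\log(1/\delta))$ teachers then suffice however diverse the distributions are. We study the whole interaction. Our benchmark is the non-private procedure of Framework~\ref{fw:plain}, which transfers all of the teachers' diversity.

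\begin{framework}[fw:plain]{The plain ensemble}
\small For $t=1,\dots,T$:
\begin{enumerate}
\item An analyst chooses a prompt after seeing $y_1,\dots,y_{t-1}$. On this prompt teacher $i\in[n]$ has a distribution $p^{(i)}_t$ over a vocabulary $V$ of size $k$.
\item Return a sample $y_t$ from $\bar p_t=\frac1n\sum_i p^{(i)}_t$.
\end{enumerate}
Sequential text generation is the case in which the analyst appends $y_t$ to the prompt.
\end{framework}

\subsection{PATE over long interactions}

\paragraph{The cost of voting.}
Composition supports $T$ tokens with about $\sqrt T/\eps$ teachers. Data-dependent accounting charges only for steps with a contested vote~\cite{BTT,TCT,Hot}. But coordination turns small differences in probability into occasional full disagreements. Suppose there are two tokens and the teachers' probabilities differ by about $T^{-1/2}$ in each step. An entire transcript from one teacher barely distinguishes it from another. Still, the coordinated votes split in about $\sqrt T$ steps, and these steps are charged.

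\paragraph{The cost of hidden probabilities.}
Coordination requires the teachers' probabilities or control over their random seeds. When an API returns only samples, the suggestion in~\cite{Hot} is to estimate the probabilities by repeated sampling. Estimation errors then split the votes even of identical teachers.

This raises two questions. Which property of the teachers determines the privacy cost of a long interaction? Can that cost be attained from samples alone?

\subsection{Overview of Contributions and Roadmap}

The relevant property is the \emph{disagreement} $D$: the largest value, over pairs of teachers, of their squared Hellinger distance summed over all steps (Section~\ref{sec:model}). It can be small while the entropy of the output is large. In the example above $D=O(1)$. The notation $\tilde O,\tilde\Theta$ hides powers of $\log(nkT/\delta)$.

\begin{theorem}[Informal; see Theorems~\ref{thm:main}, \ref{thm:cap} and~\ref{thm:lower}]\label{thm:informal}
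Let $1\le D\le T/10^4$, $1/T\le\eps\le1$ and $\delta\le\eps^2/T$. Consider $(\eps,\delta)$-DP samplers that follow the plain ensemble, up to a small constant error per token, whenever the disagreement is at most $D$.
\begin{itemize}
\item \textbf{(Optimal ensemble size)} $\tilde\Theta(\sqrt D/\eps)$ teachers are necessary and sufficient. The lower bound allows exact probabilities and prompts known in advance. The upper bound is online and uses only samples. On average it consults $\tilde O(1/\eps^2)$ teachers and draws $\tilde O(k/\eps^2)$ samples per step.
\item \textbf{(No loss of diversity)} If in addition the teachers' probabilities agree within a factor of two, the whole transcript of our sampler is within total variation distance $\delta$ of that of the plain ensemble.
\item \textbf{(Capped access)} If each teacher may be sampled at most $s\ge\tilde O(k)$ times in each step, the optimal size is $\tilde\Theta\bigl((\sqrt D+(kT)^{1/4}/\sqrt s)/\eps\bigr)$.
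\end{itemize}
\end{theorem}

Table~\ref{tab} compares these bounds with lower bounds that we prove for the existing designs. Fix $\eps$, $k$ and $D$, and ignore logarithms. With one sample per teacher and step, $n$ teachers support at most about $n^2$ tokens. With a polylogarithmic cap they support about $n^4$. With a polylogarithmic number of samples \emph{on average} they support $\exp(n^{\Omega(1)})$.

\begin{table}[h]
\centering\small
\begin{tabular}{ll}
\toprule
Class of samplers & Teachers needed\\
\midrule
Private for every fixed outcome of $s$ samples per teacher and step & $\Omega(\sqrt{T/s}/\eps)$\\
\quad (Cold PATE; Hot PATE with estimated probabilities) & \\
Private aggregation of one coordinated histogram per step & $\Omega((DT)^{1/4}/\eps)$\\
\quad (Hot PATE with exact probabilities) & \\
At most $s\ge\tilde O(k)$ samples per teacher and step & $\tilde\Theta\bigl((\sqrt D+(kT)^{1/4}/\sqrt s)/\eps\bigr)$\\
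Samples without a cap, or exact probabilities & $\tilde\Theta(\sqrt D/\eps)$\\
\bottomrule
\end{tabular}
\caption{The number of teachers needed for $T$ tokens at disagreement $D$.}\label{tab}
\end{table}

We now describe the sampler, which appears in Section~\ref{sec:audit}. As in earlier work on private decoding~\cite{SubMix,PMixED,Amin}, the randomness of the sampled token serves as the privacy noise. Replacing a teacher moves $\bar p_t$ by $1/n$ times the difference between two teachers. This suggests a total privacy loss of about $\sqrt D/n$. However, privacy must hold for \emph{every} ensemble, and the sampler does not see the differences. We enforce the bound in three steps.

First, a teacher may emit a token that nobody else would, and one such token is already a leak. So each proposed token is \emph{reviewed}: a small random committee must be able to reproduce it by sampling. We show that no seat on the committee can raise the probability of any output by more than a constant factor, and that the influence of a seat scales with its occupant's Hellinger distance from the other teachers.

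Second, a teacher may deviate slightly over many steps. Halting when this is detected would reveal the teacher. Instead the sampler keeps a secret graph of the pairs of teachers that have stayed close, and weights teachers by their degrees. This is an online form of the weighting in~\cite{Friendly,AL}. The number of edge deletions does not enter the privacy cost.

Third, one step has to be sampled about $k/u$ times to detect a squared distance $u$, and $u$ may be as small as $1/T$. We use \emph{spot checks at a uniformly random precision} $u$. A check raises a complaint with probability proportional to the squared distance, and its expected cost is only $\tilde O(k)$.

Section~\ref{sec:lower} states the lower bounds. They show in particular that occasional expensive steps are unavoidable. Appendix~\ref{app:related} discusses related work, and the other appendices contain the proofs.

\section{Disagreement of an ensemble}\label{sec:model}

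A \emph{teacher} is a map from a countable set of prompts to distributions over $V$, where $|V|=k\ge2$. An \emph{ensemble sampler} interacts with an analyst for $T\ge2$ steps as in Framework~\ref{fw:plain}. In each step it returns $y_t\in V\cup\{\fail\}$ or halts for good. It is \emph{sample-only} if its only access to teacher $i$ in step $t$ is to request independent draws from $p_t^{(i)}$.

\begin{definition}[Privacy]
An ensemble sampler is $(\eps,\delta)$-DP if, for every analyst and any two ensembles that differ in one teacher, the transcripts $Y,Y'$ satisfy $\Pr[Y\in S]\le e^\eps\Pr[Y'\in S]+\delta$ for every set $S$.
\end{definition}

When the teachers are built from disjoint parts of a dataset, this protects each record. The analyst sees only the answers. The internal samples, their number and the running time are not released.

Write $h^2(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2\in[0,2]$. We use the standard facts that $h$ is a metric, that $h^2$ is jointly convex, and that $h^2$ is at most each of $2\,\TV$, $\mathrm{KL}$ and $\chi^2$.

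\begin{definition}[Disagreement]
The disagreement of $G\subseteq[n]$ through step $t$ is
\[
D_t(G)=\max_{i,j\in G}\ \sum_{\tau\le t}h^2\bigl(p^{(i)}_\tau,p^{(j)}_\tau\bigr).
\]
The disagreement of the ensemble is $D_T([n])$.
\end{definition}

The mass that one teacher places where another has much less is
\begin{equation}\label{eq:ex}
\ex(p,q):=\sum_x p(x)\,\one\{q(x)<p(x)/2\}\le 12\,h^2(p,q),
\end{equation}
where the inequality holds because $(1-2^{-1/2})^2\ge1/12$.

\begin{remark}[Identifying tokens]
A teacher can be any randomized procedure, so groups of teachers may be combined before disagreement is measured. Consider the synthetic model of~\cite{Hot}, in which each teacher mixes a common component with its own private component, and suppose the components have disjoint supports. Pair the teachers, and condition the first member of each pair on the support of the second. The resulting ensemble consists of copies of the common component and has disagreement zero.
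\end{remark}

Throughout, $\eps,\delta\in(0,1]$ and
\[
\Lambda=\lceil\ln(10nkT/\delta)\rceil .
\]
The letters $c$ and $C$ denote sufficiently small and sufficiently large absolute constants.

\section{Ensemble auditing}\label{sec:audit}

Framework~\ref{fw:audit} describes the sampler. Its two components are the procedure \texttt{ReviewedSample} and an auditor.

\begin{framework}[fw:audit]{Audited PATE}
\small Start with the complete graph on the teachers. Each teacher always counts as its own neighbor. Draw $Z_0\sim\Lap(8/\eps)$. On the prompt of step $t$:
\begin{enumerate}
\item Run the auditor, which may delete edges permanently.
\item Set $w_i=\max\{0,\deg(i)-0.6n\}$ and $W=\sum_iw_i$.
\item Draw $Z_t\sim\Lap(16/\eps)$. If $W/n+Z_t\le0.2n+Z_0$, halt.
\item Return $y_t\gets\texttt{ReviewedSample}(w/W)$, using fresh randomness. If $W=0$, return $\fail$.
\end{enumerate}
\end{framework}

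\subsection{Properties of reviewed samples}

Put $r=28\Lambda$, $\xi=\delta/(10T)$ and $N_{\max}=\lceil6k/\xi\rceil$. We drop the step index in this subsection. Let $M_\pi$ be the output law of Algorithm~\ref{alg:review}, and let $\bar p_\pi=\sum_j\pi_jp^{(j)}$.

\begin{algorithm2e}[h]\caption{\texttt{ReviewedSample}}\label{alg:review}
\small\DontPrintSemicolon
\KwIn{A probability vector $\pi$ over teachers, and sample access to each $p^{(j)}$}
With probability $\xi$, \Return{a uniform element of $V\cup\{\fail\}$}\;
\For{each of $r$ independent trials}{
Draw a proposer $j\sim\pi$ and a proposal $x\sim p^{(j)}$\;
Sample $p^{(j)}$ until $x$ appears $r$ more times; let $\vartheta$ be the number of draws divided by $r$\;
Draw $U$ uniformly from $(0,1]$ and set $N\gets\min\{\lfloor12\vartheta/U\rfloor,N_{\max}\}$\;
Draw $r$ independent reviewers from $\pi$; each draws up to $N$ samples, and stops and approves if $x$ appears\;
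\lIf{at least $r/2$ reviewers approve}{\Return{$x$}}
}
\Return{$\fail$}
\end{algorithm2e}

The variable $\vartheta$ estimates $1/p^{(j)}(x)$. Because of the factor $1/U$, a proposer that overweights a token has its contribution clipped and not discarded. Both lemmas below are proved in Appendix~\ref{app:review}.

\begin{lemma}[Fidelity and cost]\label{lem:fid}
We have $\TV(M_\pi,\bar p_\pi)\le4\xi+8\sum_{j,l}\pi_j\pi_l\,\ex(p^{(j)},p^{(l)})$. The algorithm consults $O(\Lambda^2)$ teachers and draws $O(k\Lambda^3)$ samples in expectation.
\end{lemma}

The law $M_\pi$ is a polynomial in $\pi$. Let $\partial_jM_\pi$ be its derivative in the direction $\one_j-\pi$, where $\one_j$ is the point mass on teacher $j$.

\begin{lemma}[Influence of a teacher]\label{lem:smooth}
There is $K=O(\Lambda^2)$ such that, for every finite family of teachers, every $\pi$ and $j$, and every output $y$,
\[
|\partial_jM_\pi(y)|\le K\,M_\pi(y)
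\qquad\text{and}\qquad
\sum_{y}\frac{(\partial_jM_\pi(y))^2}{M_\pi(y)}\le K^2\Bigl(\sum_l\pi_l\,h^2(p^{(j)},p^{(l)})+\frac1T\Bigr).
\]
\end{lemma}

\subsection{Privacy properties}

An auditor reads a data-independent random tape that has a fresh segment for each step. We regard this tape as also supplying the randomness of the samples the auditor requests, for instance through inverse distribution functions.

\begin{definition}[Auditor]\label{def:auditor}
In a \emph{$(D,B)$-auditor}, whether the edge $\{i,j\}$ is present after step $t$ is a function only of the first $t$ tape segments and of $(p^{(i)}_\tau,p^{(j)}_\tau)_{\tau\le t}$. Moreover, suppose the distributions in each step are chosen adaptively, without access to the current or later segments. Then for each pair, with probability at least $1-2e^{-3\Lambda}$, the following hold for all $t$.
\begin{enumerate}
\item (Completeness) If $D_t(\{i,j\})\le D$, the edge is present after step $t$.
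\item (Soundness) If the edge is present after step $t$, then $D_t(\{i,j\})\le B$.
\end{enumerate}
\end{definition}

Let $Q_t$ denote the law from which $y_t$ is drawn in line 4 of Framework~\ref{fw:audit}. The next lemma is proved in Appendix~\ref{app:privacy}.

\begin{lemma}[Audited ensembles]\label{lem:audited}
Suppose Framework~\ref{fw:audit} uses a $(D,B)$-auditor, where $B\ge\Lambda$ and $n\ge C\Lambda^{5/2}\sqrt B/\eps$. Then it is $(\eps,\delta/2)$-DP. For every ensemble and analyst, with probability at least $1-\delta/5$, the following hold in every step $t$ that is reached.
\begin{enumerate}
\item[(a)] If $D_t(G)\le D$ for some $G$ with $|G|\ge0.9n$, then the sampler does not halt in step $t$, and $\sum_{\tau\le t}h^2(Q_\tau,p^{(i)}_\tau)=O(B)$ for each $i\in G$.
\item[(b)] If $D_t([n])\le D$, then $\TV(Q_t,\bar p_t)\le\frac{\delta}{2T}+\frac8{n^2}\sum_{i,j}\ex(p_t^{(i)},p_t^{(j)})$.
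\end{enumerate}
\end{lemma}

Privacy holds with no assumption on the teachers, and (a) allows a tenth of them to be arbitrary.

\subsection{Auditors and Ensemble Samplers}

\begin{algorithm2e}[h]\caption{\texttt{SpotCheck} (run independently for each edge $\{i,j\}$ in each step $t$)}\label{alg:spot}
\small\DontPrintSemicolon
With probability $1-\Lambda/D$, stop\;
Draw $U$ uniformly from $(0,1]$; if $U<1/T$, stop\;
Draw $\lceil Ck\Lambda/U\rceil$ samples from each of $p_t^{(i)}$ and $p_t^{(j)}$; let $\hat p,\hat q$ be their empirical distributions\;
\lIf{$h^2(\hat p,\hat q)\ge U$}{record a complaint against $\{i,j\}$}
\lIf{$\{i,j\}$ has more than $13\Lambda$ complaints}{delete the edge}
\end{algorithm2e}

\begin{lemma}[Spot checks; proof in Appendix~\ref{app:auditors}]\label{lem:spot}
For $D\ge\Lambda$, Algorithm~\ref{alg:spot} is a $(D,150D)$-auditor. In each step it consults $O(\Lambda n^2/D)$ teachers and draws $O(k\Lambda^3n^2/D)$ samples in expectation.
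\end{lemma}

\begin{theorem}[Sample-only private generation]\label{thm:main}
Let $\Lambda\le D\le c\,\eps^2n^2/\Lambda^5$. Framework~\ref{fw:audit} with Algorithm~\ref{alg:spot} is a sample-only $(\eps,\delta)$-DP sampler. It satisfies guarantees (a) and (b) of Lemma~\ref{lem:audited} with $B=O(D)$. At the largest allowed $D$, it consults $O(\Lambda^6/\eps^2)$ teachers and draws $O(k\Lambda^8/\eps^2)$ samples per step in expectation.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:audited} to the auditor of Lemma~\ref{lem:spot}, and add the costs in Lemmas~\ref{lem:fid} and~\ref{lem:spot}.
\end{proof}

If probabilities are available, all samples from one teacher in one step take a single model evaluation. The cost is then $\tilde O(1/\eps^2)$ evaluations per token, whereas a vote takes $n$.

\begin{corollary}[No loss of diversity]\label{cor:lossless}
In Theorem~\ref{thm:main}, suppose that on every prompt sequence the analyst can produce, the disagreement is at most $D$ and $p_t^{(i)}(x)\le2p_t^{(j)}(x)$ for all $i,j,t,x$. Then the transcript is within total variation distance $\delta$ of the transcript of the plain ensemble.
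\end{corollary}
\begin{proof}
All the terms $\ex$ vanish. Couple the two interactions step by step with maximal couplings. Guarantee (a) or (b) fails with probability at most $\delta/5$. Each step in which they hold separates the transcripts with probability at most $\delta/(2T)$.
\end{proof}

Spot checks are cheap on average but occasionally large. Our second sampler, constructed in Appendix~\ref{app:auditors}, obeys a cap in every step. For a fixed sequence of prompts, define the \emph{error} of a sampler on an ensemble to be $\frac1T\sum_t\TV(\mathrm{Law}(y_t),\bar p_t)$. Steps after a halt count as $\fail$.

\begin{theorem}[Capped access]\label{thm:cap}
Let $\gamma\in(0,1)$, $D\ge0$, $s\ge Ck\Lambda^2/\gamma$ and
\[
n\ \ge\ \frac{C\Lambda^3}{\eps}\Bigl(1+\sqrt D+\frac{(kT)^{1/4}}{\sqrt s}\Bigr).
\]
There is a sample-only $(\eps,\delta)$-DP sampler that draws at most $s$ samples from each teacher in each step. Its error is at most $\gamma+96D/T+\delta$ on every ensemble of disagreement at most $D$.
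\end{theorem}

\section{Lower bounds for long interactions}\label{sec:lower}

Fix $T$ distinct prompts, known in advance. Call a sampler \emph{$D$-accurate} if its error is at most $1/50$ on every ensemble of disagreement at most $D$. This constrains only the marginal law of each token, so it is much weaker than Corollary~\ref{cor:lossless}.

Recall the coordinated vote of~\cite{Hot}. Each token $x$ receives a shared exponential variable $u_x$, drawn afresh in each step, and teacher $i$ votes for $\arg\max_xp^{(i)}_t(x)/u_x$.

\begin{theorem}[Number of teachers]\label{thm:lower}
Let $1/T\le\eps\le1$, $\delta\le\eps^2/T$ and $1\le D\le T$. Consider a $D$-accurate $(\eps,\delta)$-DP sampler.
\begin{enumerate}
\item[(i)] Whatever its access to the teachers, $n\ge c\sqrt D/\eps$.
\item[(ii)] Suppose it sees only one coordinated vote per teacher and step, together with the shared variables. Suppose also that for every value of those variables it is $(\eps,\delta)$-DP with respect to one teacher's votes. Then $n\ge c\,(DT)^{1/4}/\eps$.
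\item[(iii)] If it sees only $s$ samples per teacher and step, and is $(\eps,\delta)$-DP with respect to one teacher's samples, then $n\ge c\sqrt{T/s}/\eps$.
\item[(iv)] If it sees only $s\ge k$ samples per teacher and step, then $n\ge\dfrac{c\,(kT)^{1/4}}{\eps\sqrt s\,\log(kT)}$.
\end{enumerate}
Parts (iii) and (iv) need only $0$-accuracy.
\end{theorem}

For $s=1$ the extra privacy hypothesis in (iii) holds automatically, because every table of samples is produced by some deterministic teachers.

The upper bounds match (i) and (iv). By~\eqref{eq:ex}, the sampler of Theorem~\ref{thm:main}, run with any parameter at least $D$, has error at most $96D/T+\delta$ at disagreement $D$. So in the range of Theorem~\ref{thm:informal} it is $D$-accurate, and so is the sampler of Theorem~\ref{thm:cap} with $\gamma=1/200$. This proves Theorem~\ref{thm:informal}.

The number of samples in Theorem~\ref{thm:main} is also optimal up to logarithmic factors when $n$ is polylogarithmic.

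\begin{theorem}[Number of samples]\label{thm:samples}
Let $k\ge8$ and $\delta\le1/k$. Consider a sample-only $(1,\delta)$-DP sampler. Suppose that whenever all teachers are identical, each $y_t$ lies in their support with probability at least $0.9$. Then on some ensemble of identical teachers it draws at least $ck/n-1$ samples per step on average.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:lower}.

\section*{Conclusion}

Up to logarithmic factors, the worst-case number of teachers needed for private generation is determined by their accumulated squared Hellinger disagreement. Samples suffice to attain it, provided that a few steps may be sampled heavily.

Our results are asymptotic. We have not optimized the constants or the logarithms, and we report no experiments. If teachers differ by a constant in every step, then $D=\Theta(T)$, and Theorem~\ref{thm:lower} shows that the rate given by composition cannot be improved in the worst case. We leave open the capped problem for $s$ below the vocabulary size, and the optimal number of samples per step when $n$ is polynomial in $k$.

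\appendix

\section{Related work}\label{app:related}

For classification, Bassily, Thakkar and Thakurta~\cite{BTT} showed that the number of teachers need only grow with the square root of the number of contested queries. Hot PATE~\cite{Hot} applies such accounting, including target charging~\cite{TCT}, to coordinated histograms. It observes that exponentially many tokens can be generated if all margins are large. Theorem~\ref{thm:lower}(ii) shows that small disagreement does not provide this benefit, whichever accounting is used. Theorem~\ref{thm:main} replaces the count of contested steps by a sum of squared distances.

The closest earlier idea is SubMix~\cite{SubMix}. It samples from a mixture of the teachers and a public model, and charges a leave-one-out R\'enyi divergence computed on the actual data. AdaPMixED~\cite{Ada} also reports a data-dependent loss, and~\cite{PAC} calibrates noise to disagreement under PAC privacy. We obtain standard worst-case DP with parameters fixed in advance. PMixED~\cite{PMixED} and Amin et al.~\cite{Amin} also give worst-case guarantees from the randomness of sampling. The former projects the teachers onto a ball around a public model, and the latter clips logits. Both need the teachers' probabilities and charge a fixed amount for each privately generated token. We use no public model and no probabilities.

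Private sampling from i.i.d.\ records was introduced in~\cite{RSSS} and extended to many outputs in~\cite{CN}. Afzali et al.~\cite{Afzali}, building on correlated sampling~\cite{GKM}, release an entire synthetic dataset with $O(\eps^{-1}\log(1/\delta))$ teachers. Their method couples the teachers' laws on whole outputs, and requires these laws to be known and close in total variation. It corresponds to small $D$ with prompts known in advance. It does not address adaptive prompts or hidden probabilities. The cost of \emph{estimating} a distance between autoregressive models from next-token samples is studied in~\cite{PTXZ}.

Several of our tools are borrowed. Weighting inputs by their number of close neighbors, and privately testing the total weight, come from FriendlyCore~\cite{Friendly} and from Ashtiani and Liaw~\cite{AL}. Rejecting a sample that other models find too unlikely is used in~\cite{VKB}, with known probabilities and for a weaker guarantee than DP. Choosing a precision at random follows randomized multilevel estimation~\cite{RG}. The capped auditor uses the closeness statistic of~\cite{CDVV}. The lower bounds use fingerprinting~\cite{Tardos,BUV,DSSUV}, and parts (i) and (iii) of Theorem~\ref{thm:lower} are direct applications of that method. Part (iv) combines it with the sign perturbation of~\cite{Paninski} and with polynomial approximation.

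\section{Properties of Reviewed Samples}\label{app:review}

Algorithm~\ref{alg:review} uses at most $r(r+1)$ independent draws from $\pi$, which we call \emph{seats}. For the analysis, imagine that all seats are filled and all trials are run, whether or not they are needed.

Put $\zeta=e^{-r/14}=e^{-2\Lambda}\le\xi/(k+1)$. If the proposer gives its proposal probability $p$, then $r\vartheta$ is a sum of $r$ geometric variables, and a Chernoff bound gives
\begin{equation}\label{eq:theta}
\E\vartheta=1/p,\qquad \Pr[\vartheta<1/(2p)]\le\Pr[\Bin(\lfloor r/(2p)\rfloor,p)\ge r]\le e^{-r/6}\le\zeta .
\end{equation}
Since $r\ge12$, Hoeffding's inequality gives
\begin{equation}\label{eq:hoeff}
\Pr[\Bin(r-1,\tfrac34)<r/2]\le\zeta,\qquad\Pr[\Bin(r-1,\tfrac14)\ge r/2-1]\le\zeta .
\end{equation}

\begin{claim}\label{cl:first}
Suppose the first proposer is $j$. Then the output differs from the first proposal with probability at most $4\xi+8\sum_l\pi_l\,\ex(p^{(j)},p^{(l)})$. This remains true if one other seat is given to an arbitrary teacher.
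\end{claim}
\begin{proof}
Call $x$ \emph{supported} if $p:=p^{(j)}(x)\ge6/N_{\max}$ and the teachers with $p^{(l)}(x)<p/2$ have $\pi$-mass at most $1/8$. By Markov's inequality, the proposal is unsupported with probability at most $\xi+8\sum_l\pi_l\,\ex(p^{(j)},p^{(l)})$.

Suppose $x$ is supported and $\vartheta\ge1/(2p)$. Then $N\ge5/p$, so a random reviewer approves with probability at least $\frac78(1-e^{-5/2})\ge\frac34$. By~\eqref{eq:theta} and~\eqref{eq:hoeff}, a supported proposal is rejected with probability at most $2\zeta\le2\xi$, even if one reviewer is ignored. The uniform branch adds $\xi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fid}]
The first proposal has law $\bar p_\pi$, so the distance bound follows from Claim~\ref{cl:first} by averaging over $j$.

Averaging~\eqref{eq:theta} over the proposal gives $\E\vartheta\le k$. Also $\E[N\mid\vartheta]\le12\vartheta(1+\ln N_{\max})$, and $\ln N_{\max}=O(\Lambda)$. Each of the $r$ trials therefore draws $O(rk\Lambda)$ samples in expectation.
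\end{proof}

Let $M_\pi^{a,j}$ be the output law when seat $a$ is given to teacher $j$ and the other seats are drawn from $\pi$.

\begin{claim}[No seat has much power]\label{cl:dom}
For all $a$, $j$ and $y$, we have $M_\pi^{a,j}(y)\le1537\,M_\pi(y)$.
\end{claim}
\begin{proof}
Fix a token $x$. Let $A(x)$ be the probability that an ordinary trial proposes and accepts $x$. Let $A'(x)$ be the same probability for the trial that contains seat $a$. We first show that
\begin{equation}\label{eq:trial}
A'(x)\le1536\,A(x)+\zeta .
\end{equation}
Let $\alpha(N)=\sum_l\pi_l\bigl(1-(1-p^{(l)}(x))^N\bigr)$ be the probability that a random reviewer with budget $N$ approves.

\emph{A reviewer's seat.} Condition on the proposal being $x$ and on $N$, and put $b=\Pr[\Bin(r-1,\alpha(N))\ge r/2-1]$. The modified trial accepts with probability at most $b$. An ordinary trial accepts with probability at least $\alpha(N)b$. If $\alpha(N)<1/4$, then $b\le\zeta$ by~\eqref{eq:hoeff}. Hence $A'(x)\le4A(x)+\zeta$.

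\emph{The proposer's seat.} Let $J$ be the $(r/2)$-th smallest of the reviewers' waiting times for $x$, with $J=\infty$ if this exceeds $N_{\max}$. It is independent of the proposer, of $\vartheta$ and of $U$. The proposal $x$ is accepted exactly when $J\le12\vartheta/U$. So proposer $l$ proposes $x$ and has it accepted with probability
\[
A_l(x)=p^{(l)}(x)\,\E\min\{1,12\vartheta/J\},
\]
which is $0$ if $p^{(l)}(x)=0$. Let $N^*$ be the least $N\le N_{\max}$ with $\alpha(N)\ge1/4$, or $\infty$ if there is none. By~\eqref{eq:hoeff}, $\Pr[J<N^*]\le\zeta$. Put $\Gamma=\E[\one\{J\ge N^*\}/J]$. The formula for $\E\vartheta$ in~\eqref{eq:theta} gives
\[
A'(x)=A_j(x)\le12\,\Gamma+\zeta .
\]
If $N^*=\infty$, then $\Gamma=0$ and we are done. Otherwise, the teachers that approve with probability at least $1/8$ at budget $N^*$ have $\pi$-mass at least $1/8$. Each such teacher $l$ has $p^{(l)}(x)\ge1/(8N^*)$. By~\eqref{eq:theta},
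\[
A_l(x)\ge\tfrac12\,\E\min\{p^{(l)}(x),6/J\}\ge\Gamma/16 .
\]
Thus $A(x)\ge\Gamma/128$, which proves~\eqref{eq:trial}.

\emph{All trials.} Let $P$ and $P'$ be the ordinary and modified output laws without the uniform branch, and put $f=1-\sum_xA(x)$. Then $P(x)=A(x)\sum_{i=0}^{r-1}f^i$ and $P(\fail)=f^r$. Under $P'$, an output $x$ comes either from the modified trial or from the first successful trial among the other $r-1$. Therefore
\[
P'(x)\le A'(x)+P(x)\le1537\,P(x)+\zeta,\qquad P'(\fail)\le f^{r-1}\le2f^r+2^{-(r-1)}\le2P(\fail)+\zeta .
\]
The uniform branch gives each output probability $\xi/(k+1)\ge\zeta$, which absorbs the additive terms.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
The output law is linear in the distribution of each seat, so
\begin{equation}\label{eq:seats}
\partial_jM_\pi=\sum_{a}\bigl(M_\pi^{a,j}-M_\pi\bigr).
\end{equation}
There are $O(\Lambda^2)$ seats, so the first inequality follows from Claim~\ref{cl:dom}.

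Put $d^2=\sum_l\pi_lh^2(p^{(j)},p^{(l)})$. The triangle inequality gives $\sum_{l,l'}\pi_l\pi_{l'}h^2(p^{(l)},p^{(l')})\le4d^2$. Let $\nu$ be the law of the first proposal when seat $a$ is given to $j$. It is either $p^{(j)}$ or $\bar p_\pi$, and so $h^2(\nu,\bar p_\pi)\le d^2$ by convexity. By Claim~\ref{cl:first}, inequality~\eqref{eq:ex} and $h^2\le2\,\TV$, both $h^2(M^{a,j}_\pi,\nu)$ and $h^2(\bar p_\pi,M_\pi)$ are $O(d^2+\xi)$. Hence $h^2(M_\pi^{a,j},M_\pi)=O(d^2+1/T)$. By Claim~\ref{cl:dom},
\[
\sum_y\frac{(M_\pi^{a,j}(y)-M_\pi(y))^2}{M_\pi(y)}\le(1+\sqrt{1537})^2\,h^2(M_\pi^{a,j},M_\pi)=O(d^2+1/T).
\]
The second inequality follows from~\eqref{eq:seats} and the triangle inequality for the norm $(\sum_yv(y)^2/M_\pi(y))^{1/2}$.
\end{proof}

\section{Privacy analysis of audited ensembles}\label{app:privacy}

We prove Lemma~\ref{lem:audited}. Its hypotheses imply $n\ge C\Lambda^3/\eps$. In particular $n\ge50$, and
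\begin{equation}\label{eq:lap}
\Pr\bigl[\max_{0\le t\le T}|Z_t|>0.03n\bigr]\le(T+1)e^{-0.03\eps n/16}\le\delta/10 .
\end{equation}

\subsection{Privacy}

\paragraph{Comparing two ensembles.}
We may assume that the analyst is deterministic. Let the two ensembles share teachers $2,\dots,n$. The remaining position holds teacher $1$ in the first ensemble and teacher $0$ in the second. Primes refer to the second ensemble, and an absent teacher has weight zero. Both executions use the same audit tape $\rho$.

The tape and the answers $y_1,\dots,y_{t-1}$ determine the prompts through step $t$. They therefore determine both graphs after the audit in that step. By Definition~\ref{def:auditor}, the graphs agree on the shared teachers. So in every step
\begin{equation}\label{eq:wsens}
|w_j-w'_j|\le1\ \ (j\ge2),\qquad 0\le w_j,w'_j\le0.4n\ \ (\text{all }j),\qquad|W-W'|\le2n .
\end{equation}

Given $\rho$, a transcript with exactly $m$ answers has probability $H\prod_{t\le m}Q_t(y_t)$. Here $H$ is the probability that the test in line 3, applied to the values of $W/n$ determined by this transcript, first fires in step $m+1$ (or never, if $m=T$). This test is \textsf{AboveThreshold}~\cite[Theorem~3.23]{DR}. With our noise scales, that theorem says that changing each input value by at most $2$ changes the probability of each outcome by a factor of at most $e^{\eps/2}$. Thus $H\le e^{\eps/2}H'$.

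Put $L_t=\ln(Q_t(y_t)/Q'_t(y_t))$. It suffices to show that, when the first ensemble is run,
\begin{equation}\label{eq:goal}
\Pr\Bigl[\sum_{t\text{ answered}}L_t>\eps/2\Bigr]\le\delta/2 .
\end{equation}
Indeed, the likelihood ratio of the pair (tape, transcript) is then at most $e^\eps$ outside an event of probability $\delta/2$.

\paragraph{Regular steps.}
Call step $t$ \emph{regular} if $\min\{W,W'\}\ge0.1n^2$ and every edge $\{i,j\}$ present in either graph has $D_t(\{i,j\})\le B$. This is determined by $\rho$ and $y_1,\dots,y_{t-1}$.

The prompt of step $t$ does not depend on tape segments $t$ and later. So soundness applies to both graphs, although only the first drives the interaction. It fails for some edge with probability at most $2n^2e^{-3\Lambda}\le\delta/10$. Outside the event in~\eqref{eq:lap}, every answered step has $W>0.14n^2$, and hence $W'\ge0.1n^2$. Thus all answered steps are regular except with probability $\delta/5$.

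\paragraph{One regular step.}
Let $S_t$ be the set of teachers with positive weight in at least one of the two ensembles. For $u\in[0,1]$, put $w(u)=(1-u)w+uw'$, let $W(u)$ be its total, and put $\pi(u)=w(u)/W(u)$. Then
\[
\frac{d}{du}M_{\pi(u)}=\sum_{j\in S_t}\frac{w'_j-w_j}{W(u)}\,\partial_jM_{\pi(u)} .
\]
By~\eqref{eq:wsens}, the $j$-th coefficient has absolute value at most $a_j$, where $a_0=a_1=4/n$ and $a_j=10/n^2$ for $j\ge2$. These numbers do not depend on $t$, and $\sum_ja_j\le18/n$. Also $\pi_l(u)\le4/n$ for every $l$.

Integrating the first inequality of Lemma~\ref{lem:smooth} gives
\begin{equation}\label{eq:incr}
|L_t|\le18K/n .
\end{equation}
The second inequality bounds the speed of the curve $u\mapsto\sqrt{M_{\pi(u)}}$ in Euclidean norm. Integrating it and applying Cauchy--Schwarz gives
\begin{equation}\label{eq:stepvar}
h^2(Q_t,Q'_t)\le\frac{K^2}4\cdot\frac{18}n\sum_{j\in S_t}a_j\Bigl(\frac4n\sum_{l\in S_t}h^2(p_t^{(j)},p_t^{(l)})+\frac1T\Bigr).
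\end{equation}

\paragraph{Summing over steps.}
Fix $j$ and $l$, and let $t$ be the last regular step with $j,l\in S_t$, if there is one. At that step each of them has more than $0.6n-1$ neighbors among the $n-1$ shared teachers, in one of the two graphs. Since $1.2n-2\ge n-1$, some shared teacher $i$ is a neighbor of both. Therefore
\[
D_t(\{j,l\})\le2D_t(\{j,i\})+2D_t(\{i,l\})\le4B .
\]
This bounds the contribution of the pair $j,l$ to~\eqref{eq:stepvar} over all regular steps. So for every tape and transcript,
\begin{equation}\label{eq:totalvar}
\sum_{t\text{ regular}}h^2(Q_t,Q'_t)\le\frac{K^2}4\Bigl(\frac{18}n\Bigr)^2(32B+1)\le\frac{\eps^2}{224\Lambda}.
\end{equation}
The last step uses $K=O(\Lambda^2)$ and the hypothesis on $n$.

\paragraph{Concentration.}
Put $\lambda=4\Lambda/\eps$. By~\eqref{eq:incr}, $\lambda|L_t|\le1$ in a regular step. Take expectations over $y_t\sim Q_t$. Since $\E e^{-L_t}=1$, we have $\E L_t=\E[e^{-L_t}-1+L_t]\le\E L_t^2$. Also $h^2(Q_t,Q_t')=\E(1-e^{-L_t/2})^2\ge\E L_t^2/7$. Thus
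\[
\E e^{\lambda L_t}\le1+(\lambda+\lambda^2)\E L_t^2\le\exp\bigl(14\lambda^2h^2(Q_t,Q'_t)\bigr).
\]
Conditionally on $\rho$ and the Laplace variables, the product of $\exp(\lambda L_t-14\lambda^2h^2(Q_t,Q'_t))$ over regular answered steps is therefore a supermartingale. By Markov's inequality and~\eqref{eq:totalvar}, the sum of $L_t$ over these steps exceeds $\eps/2$ with probability at most $e^{-2\Lambda+\Lambda}\le\delta/10$. Adding $\delta/5$ for the possibility of an irregular step proves~\eqref{eq:goal}.

\subsection{Utility}

With probability at least $1-\delta/5$, the auditor is complete and sound for all pairs, and $|Z_t|\le0.03n$ for all $t$. Assume this.

In case (a), the set $G$ is a clique through step $t$. So $W\ge0.9n\cdot0.3n=0.27n^2$, the test does not fire, and every normalized weight is at most $2/n$. Fix $i\in G$, and put $d_\tau^2=\sum_l\pi_lh^2(p_\tau^{(i)},p_\tau^{(l)})$, where $\pi$ is the normalized weight vector in step $\tau$. While a teacher $l$ has positive weight, it shares a neighbor with $i$, and so $D_\tau(\{i,l\})\le4B$. Hence $\sum_{\tau\le t}d_\tau^2\le8B$. As in the proof of Lemma~\ref{lem:smooth},
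\[
h^2(Q_\tau,p_\tau^{(i)})\le2h^2(Q_\tau,\bar p_\pi)+2h^2(\bar p_\pi,p_\tau^{(i)})=O(d_\tau^2+1/T).
\]
Summing over $\tau$ proves (a).

In case (b), the graph is complete, so $\pi$ is uniform and Lemma~\ref{lem:fid} applies. \qed

\section{Auditing Methods}\label{app:auditors}

We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever exceeds $e^{3\Lambda}$ with probability at most $e^{-3\Lambda}$. Throughout, we fix a pair of teachers, write $p,q$ for their distributions in step $t$, and put $h_t=h(p,q)$. For the analysis, the auditor keeps running on this pair after its edge is deleted.

\subsection{Spot checks}

\begin{proof}[Proof of Lemma~\ref{lem:spot}]
The empirical distribution of $N$ samples satisfies $\Pr[\mathrm{KL}(\hat p\|p)>z]\le(N+1)^ke^{-Nz}$~\cite[Theorem~11.2.1]{CT}. Take $z=U/16$ and $N=\lceil Ck\Lambda/U\rceil$. For $U\ge1/T$ we have $\ln(N+1)=O(\Lambda+\ln C)$, so the bound is at most $1/(4T)$ when $C$ is large. Hence, with probability at least $1-1/(2T)$,
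\[
|h(\hat p,\hat q)-h_t|\le\sqrt U/2 .
\]
In that event a complaint is recorded if $1/T\le U\le4h_t^2/9$, and none is recorded if $U>4h_t^2$. Let $X_t$ indicate a complaint in step $t$, and let $\mu_t$ be its conditional mean given the past. Then
\[
\frac\Lambda D\Bigl(\frac29h_t^2-\frac1{2T}\Bigr)\le\mu_t\le\frac\Lambda D\Bigl(4h_t^2+\frac1{2T}\Bigr).
\]
Both $\exp\sum_{\tau\le t}(X_\tau-2\mu_\tau)$ and $\exp\sum_{\tau\le t}(\mu_\tau/2-X_\tau)$ are supermartingales. So with probability at least $1-2e^{-3\Lambda}$, for all $t$,
\[
\tfrac12\sum_{\tau\le t}\mu_\tau-3\Lambda\le\sum_{\tau\le t}X_\tau\le2\sum_{\tau\le t}\mu_\tau+3\Lambda .
\]
If $\sum h_\tau^2\le D$, then $\sum\mu_\tau\le5\Lambda$, and there are at most $13\Lambda$ complaints. Conversely, if there are at most $13\Lambda$ complaints, then $\sum\mu_\tau\le32\Lambda$, and so $\sum h^2_\tau\le144D+9/4\le150D$.

In each step, at most $\Lambda n^2/D$ edges pass the first line of the algorithm in expectation. Each of them costs $O(k\Lambda)\int_{1/T}^1du/u=O(k\Lambda^2)$ samples in expectation.
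\end{proof}

\subsection{Auditing under a cap}

\begin{proof}[Proof of Theorem~\ref{thm:cap}]
Replace each teacher distribution $p$ by $(1-\gamma)p+\gamma/k$. A draw from the smoothed teacher takes at most one draw from the original. Smoothing does not increase the disagreement, and it moves $\bar p_t$ by at most $\gamma$ in total variation. We run Framework~\ref{fw:audit} on the smoothed teachers, first without enforcing the cap.

\emph{The statistic.} Put $m=\lfloor s/4\rfloor$. In each step, draw $\Poi(m)$ samples from each teacher and use them for all pairs containing that teacher. For our pair, let $X_x$ and $X'_x$ be the two counts of token $x$, and put $N_x=X_x+X'_x$. Following~\cite{CDVV}, define
\[
Y=\frac1m\sum_{x:N_x>0}\frac{(X_x-X'_x)^2-N_x}{N_x}.
\]
The terms for different $x$ are independent. We have $N_x\sim\Poi(\mu_x)$, where $\mu_x=m(p(x)+q(x))\ge2$. Given $N_x$, the difference $X_x-X'_x$ is a sum of $N_x$ independent signs with mean $\beta_x=\frac{p(x)-q(x)}{p(x)+q(x)}$. The numerator is the sum of the products of these signs over ordered pairs of distinct indices. So it has conditional mean $N_x(N_x-1)\beta_x^2$ and conditional variance at most $2N_x^2+4N_x^3\beta_x^2$.

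It follows that the term for $x$ has mean $\beta_x^2\,\E(N_x-1)_+\in[\mu_x\beta_x^2/2,\mu_x\beta_x^2]$ and variance at most $2+4\mu_x\beta_x^2+\mu_x\beta_x^4$. Since $\sum_x\mu_x\beta_x^2\in[mh_t^2,2mh_t^2]$ and $m\ge10$,
\[
h_t^2/2\le\E Y\le2h_t^2,\qquad\Var\,Y\le2k/m^2+h_t^2 .
\]
Let $Y_t$ be $Y$ clipped to $[-4,4]$. Clipping does not increase the variance. We have $|Y|\le N/m$, where $N=\sum_xN_x\sim\Poi(2m)$. So clipping changes the mean by at most $\E\,2^{N-4m}=(e^2/16)^m\le1/T$.

\emph{The auditor.} For $|\lambda|\le1/8$ we have $\E e^{\lambda(Y_t-\E Y_t)}\le e^{\lambda^2\Var\,Y_t}$, with all moments conditional on the past. Apply Ville's inequality with $\lambda=\pm\min\{1/8,m\sqrt{\Lambda/(kT)}\}$, and put $E=5\sqrt{\Lambda kT}/m+25\Lambda$. With probability at least $1-2e^{-3\Lambda}$, for all $t$,
\[
\tfrac14\sum_{\tau\le t}h_\tau^2-E\le\sum_{\tau\le t}Y_\tau\le3\sum_{\tau\le t}h^2_\tau+E .
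\]
Delete the edge when $\sum_{\tau\le t}Y_\tau$ first exceeds $3D+E$. This is a $(D,12D+8E)$-auditor, and the hypothesis on $n$ lets us apply Lemma~\ref{lem:audited}.

\emph{Enforcing the cap.} In a given step, the auditor draws more than $2m\le s/2$ samples from a given teacher with probability at most $e^{-m/3}$. Apart from its $r$ proposals, Algorithm~\ref{alg:review} waits for at most $2r^2$ occurrences of tokens, each of probability at least $\gamma/k$. By a Chernoff bound it draws more than $r+\lceil4r^2k/\gamma\rceil\le s/2$ samples with probability at most $e^{-r^2/2}$. So on every ensemble, the cap is ever exceeded with probability at most $\delta/10$. Halt if this is about to happen. The resulting sampler is $(\eps,\delta/2+(1+e^\eps)\delta/10)$-DP, and hence $(\eps,\delta)$-DP.

By Lemma~\ref{lem:audited} and~\eqref{eq:ex}, its error is at most $\gamma+96D/T+\delta/(2T)+\delta/5+\delta/10$.
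\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

\subsection{Two fingerprinting facts}

The first fact says that a private output cannot correlate much with one input.

\begin{lemma}\label{lem:trace}
Let $\Theta$ be a random variable. For each value of $\Theta$, consider an $(\eps,\delta)$-DP mechanism with $n$ inputs and output $(y_1,\dots,y_T)$, where $\eps\le1$ and $\delta\le\eps^2/T$. Let $\psi_1,\dots,\psi_T$ be random real functions of one answer, with $\E\max_y\psi_t(y)^2\le\sigma^2$. Suppose that, given $\Theta$, these functions are independent and have mean zero at each point. Suppose also that, given $\Theta$, they and input $i$ are jointly independent of the other inputs. Then
\[
\Bigl|\E\sum_t\psi_t(y_t)\Bigr|\le6\eps\sigma\sqrt T .
\]
\end{lemma}
\begin{proof}
Put $X=\sum_t\psi_t(y_t)$. Let $X'$ be the same sum when input $i$ is replaced by a fixed default. Then $\E X'=0$, $\|X'\|_2\le\sigma\sqrt T$ and $\|X\|_2\le\sigma T$. For $u>0$, privacy and Chebyshev's inequality give
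\[
\Pr[X>u]\le e^\eps\Pr[X'>u]+\min\{\delta,\sigma^2T^2/u^2\}.
\]
Integrating gives $\E X_+\le e^\eps\E X'_++2\sqrt\delta\,\sigma T$. In the same way, $\E X'_-\le e^\eps\E X_-+2\sqrt\delta\,\sigma T$. Hence $\E X\le\sinh(\eps)\,\E|X'|+4\sqrt\delta\,\sigma T\le6\eps\sigma\sqrt T$. The same argument applies to $-X$.
\end{proof}

The second fact says that an accurate output must correlate with its inputs. Let $\theta$ be uniform on $[1/4,3/4]$. Put $\omega(\theta)=(\theta-\frac14)(\frac34-\theta)$ on this interval and $\omega=0$ elsewhere. Then $0\le\omega\le1/16$, and $\omega$ is $\frac12$-Lipschitz. The \emph{score} of a bit $b\sim\Ber(\theta)$ is $\frac{b-\theta}{\theta(1-\theta)}$. It has mean zero and variance at most $16/3$.

Suppose an indicator $I$ depends on $\theta$ only through finitely many independent $\Ber(\theta)$ bits, and let $S$ be their total score. Then $\E[IS\mid\theta]=\frac d{d\theta}\E[I\mid\theta]$. Integration by parts gives
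\begin{equation}\label{eq:score}
\E[I\,\omega(\theta)S]=\E[I\,(2\theta-1)].
\end{equation}
We also use $\E[\theta(2\theta-1)]=1/24$ and $|2\theta-1|\le1/2$.

\subsection{The number of teachers}

We prove Theorem~\ref{thm:lower}. All the claimed bounds are at most $T^2$, so we may assume $n\le T^2$. In parts (i)--(iii), the teachers use only two tokens, $0$ and $1$, and we identify a distribution with its probability of $1$. Let $\theta_1,\dots,\theta_T$ be independent copies of $\theta$. Put $I_t=\one\{y_t=1\}$ and $\kappa_t=\E[I_t(2\theta_t-1)]$.

\paragraph{Parts (i) and (iii).}
For each $i$ and $t$, draw $m$ independent $\Ber(\theta_t)$ bits, and let $S_{it}$ be their total score. In (iii), take $m=s$, let every teacher equal $\theta_t$, and let the bits be its samples. This ensemble has disagreement zero.

In (i), take $m=\lceil240T/D\rceil$, and let $p_t^{(i)}$ be the mean of the bits. Hoeffding's inequality gives $\E\exp(m(p_t^{(i)}-\theta_t)^2)\le3$. So except with probability $n(3e^{-10})^T\le10^{-3}$, every teacher has $\sum_t(p_t^{(i)}-\theta_t)^2\le10T/m$. Since $h^2(p,\theta_t)\le\chi^2(p\|\theta_t)\le6(p-\theta_t)^2$, the disagreement is then at most $240T/m\le D$.

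In both cases $\E[\bar p_t\mid\theta_t]=\theta_t$, so accuracy gives
\begin{equation}\label{eq:kappa}
\frac1T\sum_t\kappa_t\ge\frac1{24}-\frac1{50}-\frac1{1000}\ge\frac1{50}.
\end{equation}
By~\eqref{eq:score}, $\sum_i\E\sum_tI_t\,\omega(\theta_t)S_{it}\ge T/50$. For each $i$, apply Lemma~\ref{lem:trace} with $\Theta=(\theta_t)_t$, $\psi_t(y)=\one\{y=1\}\omega(\theta_t)S_{it}$ and $\sigma^2=m$. The inputs are the teachers in (i) and their samples in (iii). We get $T/50\le6n\eps\sqrt{mT}$, which proves both parts.

\paragraph{Part (ii).}
With two tokens, teacher $i$ votes $1$ exactly when $v_t<p_t^{(i)}$. Here $v_t=u_1/(u_0+u_1)$ is uniform on $[0,1]$. The rest of the shared randomness can be treated as internal randomness of the sampler.

Put $\eta=\sqrt{D/T}/200$. Independently for each $t$, draw $\phi_t\in(0,1)$ with density $1/(\pi\sqrt{\phi(1-\phi)})$, and draw independent bits $b_{it}\sim\Ber(\phi_t)$. Set $p_t^{(i)}=\theta_t+\eta(2b_{it}-1)$. The disagreement is at most $24\eta^2T\le D$, and $\E[\bar p_t\mid\theta_t]=\theta_t$. So~\eqref{eq:kappa} holds. If $|v_t-\theta_t|<\eta$, the votes are the bits $b_{it}$. Otherwise, almost surely, they all equal $\one\{v_t<\theta_t\}$.

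Let $g_t(v,b)$ be the expectation of $I_t$ when step $t$ has shared value $v$ and vote vector $b$, and the other steps are random. Put $\Delta_t(v)=g_t(v,1^n)-g_t(v,0^n)$. Replacing the votes in step $t$ by the unanimous vote $\one\{v_t<\theta_t\}$ changes $\kappa_t$ by at most $\eta$. We have $\E[2\theta-1]=0$ and $\E[\one\{v<\theta\}(2\theta-1)]=2\omega(v)$. Therefore
\begin{equation}\label{eq:Delta}
\Bigl|\kappa_t-2\int_0^1\Delta_t(v)\omega(v)\,dv\Bigr|\le\eta .
\end{equation}

Define
\[
\psi_{it}(y)=\one\{y=1\}\;\omega(\theta_t)\,\one\{|v_t-\theta_t|<\eta\}\;\frac{b_{it}-\phi_t}{\sqrt{\phi_t(1-\phi_t)}} .
\]
For any function $g$ of $n$ bits, $\E[g(b)\sum_i(b_i-\phi)\mid\phi]=\phi(1-\phi)\frac d{d\phi}\E[g(b)\mid\phi]$. Divide by $\sqrt{\phi(1-\phi)}$ and integrate against the density of $\phi$. The result is $(g(1^n)-g(0^n))/\pi$. Hence
\[
\sum_i\E\psi_{it}(y_t)=\frac2\pi\int_0^1\Delta_t(v)\int_{v-\eta}^{v+\eta}\omega(\theta)\,d\theta\,dv\ \ge\ \frac{2\eta}\pi\Bigl(\kappa_t-\frac32\eta\Bigr).
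\]
The inequality uses~\eqref{eq:Delta} and the fact that the inner integral is within $\eta^2/2$ of $2\eta\,\omega(v)$. Since $\eta\le1/200$, the sum over $t$ is at least $\eta T/130$.

Apply Lemma~\ref{lem:trace} with $\Theta=(\theta_t,\phi_t,v_t)_t$ and $\sigma^2=\eta$, taking the vote sequences as the inputs. We get $\eta T/130\le6n\eps\sqrt{\eta T}$. Thus $n\ge\sqrt{\eta T}/(780\eps)\ge c\,(DT)^{1/4}/\eps$.

\paragraph{Part (iv).}
Here the sampler need not protect the samples themselves. We perturb one teacher by an amount that its samples barely reveal, and show that the output follows the perturbation.

Put $\ell=\lfloor k/2\rfloor$, and use the tokens $(a,b)\in[\ell]\times\{0,1\}$. Let $\theta_{ta}$ be independent copies of $\theta$. In step $t$, every teacher draws $a$ uniformly and then draws $b\sim\Ber(\theta_{ta})$. The output is a randomized function of a table with $s$ samples per teacher and step.

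Put $I_{ta}=\one\{y_t=(a,1)\}$. As in~\eqref{eq:kappa}, $0$-accuracy gives $\sum_{t,a}\E[I_{ta}(2\theta_{ta}-1)]\ge T/50$. Apply~\eqref{eq:score} conditionally on the first coordinates of all the samples. It shows that some teacher $i$ satisfies
\begin{equation}\label{eq:slope}
\sum_{t,a}\E[I_{ta}\,\omega(\theta_{ta})S_{ta}]\ge\frac T{50n},
\end{equation}
where $S_{ta}$ is the total score of the bits that teacher $i$ produces with index $a$ in step $t$. Let $s_{ta}$ be the number of these bits.

Now change the parameters of teacher $i$ alone to $\theta_{ta}+\eta z_{ta}$, where the $z_{ta}$ are independent uniform signs. Let $F(\eta)$ be the expectation of $\sum_{t,a}I_{ta}\,\omega(\theta_{ta})z_{ta}$ for this ensemble. Lemma~\ref{lem:trace} with $\sigma=1/16$ gives
\begin{equation}\label{eq:real}
|F(\eta)|\le\eps\sqrt T\qquad\text{for real }|\eta|\le1/4 .
\end{equation}

Let $R_{ta}(\eta)$ be the product of $1+\eta\cdot(\text{score})$ over the $s_{ta}$ bits. This is their likelihood ratio when $\theta_{ta}$ is shifted by $\eta$. Put $R^\pm_{ta}(\eta)=\frac12(R_{ta}(\eta)\pm R_{ta}(-\eta))$. Averaging over the signs gives
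\[
F(\eta)=\sum_{t,a}\E\Bigl[I_{ta}\,\omega(\theta_{ta})\,R^-_{ta}(\eta)\prod_{(t',a')\ne(t,a)}R^+_{t'a'}(\eta)\Bigr],
\]
where the expectation is over the unperturbed ensemble. Thus $F$ is a real polynomial, and $F'(0)$ is the left side of~\eqref{eq:slope}.

We next bound $F$ for complex $\eta$ with $|\eta|\le\eta_0:=(\ell/T)^{1/4}/(4\sqrt s)\le1/4$. Put $x=16\eta_0^2/3$. Given the parameters and the counts, the factors for different $(t,a)$ are independent. Products of scores over distinct sets of bits are orthogonal. So $\E|R^\pm_{ta}(\eta)|^2$ is at most the sum of $\binom{s_{ta}}jx^j$ over even $j$ or over odd $j$, and either sum is at most $\cosh(s_{ta}x)$.

In each step the counts are multinomial. Write each $\cosh$ as an average over a sign, and let $\bar z$ be the mean of $\ell$ independent uniform signs. Then
\[
\E\prod_a\cosh(s_{ta}x)=\E(\cosh x+\bar z\sinh x)^s\le\exp\Bigl(\frac{sx^2}2+\frac{s^2x^2}{2\ell}\Bigr)\le\exp\Bigl(\frac{s^2x^2}\ell\Bigr)=e^{1/(9T)} .
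\]
The steps are independent. By Cauchy--Schwarz, each term of $F(\eta)$ has absolute value at most $e^{1/18}/16\le1$. So $|F|\le\ell T$ on the disc of radius $\eta_0$.

Let $F_d$ be the Taylor polynomial of $F$ at zero of degree $d=\lceil\log_2(\ell\sqrt T/\eps)\rceil=O(\log(kT))$. By Cauchy's estimates, $|F-F_d|\le\ell T2^{-d}\le\eps\sqrt T$ on $[-\eta_0/2,\eta_0/2]$. Together with~\eqref{eq:real}, this gives $|F_d|\le2\eps\sqrt T$ on that interval. Bernstein's inequality states that a polynomial of degree $d$ bounded by $A$ on $[-b,b]$ has derivative at most $dA/b$ in absolute value at zero. Therefore
\[
\frac T{50n}\le F'(0)=F_d'(0)\le\frac{4d\,\eps\sqrt T}{\eta_0}.
\]
This gives $n\ge(\ell T)^{1/4}/(800\,d\,\eps\sqrt s)$, as claimed. \qed

\subsection{The number of samples}

\begin{proof}[Proof of Theorem~\ref{thm:samples}]
Put $\mu=1/\lfloor k/4\rfloor$. In each step, let all teachers be uniform on a fresh random set of $1/\mu$ tokens. Fix a step. Write its set as $A\cup\{x\}$, where $x\notin A$ is a uniformly chosen member. Let $y$ be the answer, and let $m$ be one more than the expected number of samples drawn in this step. It suffices to show that $m\ge1/(400n\mu)$. Put $\nu=1/(20m)$. We may assume $\nu\ge\mu$, since otherwise we are done.

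By symmetry $\Pr[y=x]\le\mu$. By accuracy and Markov's inequality, the probability that $y=x$ and at most $10m$ samples are drawn is at least $0.8\mu$.

An execution that never draws $x$ in this step is at least as likely when all teachers are uniform on $A$. In that ensemble $x$ is a uniform token outside $A$, independent of the answer. So these executions return $x$ with probability at most $1/(k-|A|)\le\mu/3$. Hence there is a teacher $i$ for which the following event has probability at least $0.4\mu/n$: the answer is $x$, at most $10m$ samples are drawn, and teacher $i$ produces $x$.

Change teacher $i$ in this step so that it gives $x$ probability $\nu$ and is otherwise uniform on $A$. The probability of each execution in the event is multiplied by at least $(\nu/\mu)(1-\nu)^{10m}\ge\nu/(2\mu)$. So the answer is now $x$ with probability at least $1/(100mn)$. By privacy this probability is at most $e\mu+\delta\le4\mu$. Thus $m\ge1/(400n\mu)$.
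\end{proof}

\end{document}
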